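# On the Efficiency of Least Absolute Deviations Relative to Least Squares in Convex Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convex function of $d$ variables can be fitted to data by least absolute deviations or by least squares. In linear regression, the asymptotic efficiency of the first method relative to the second is $4p^2\sigma^2$, where $p$ is the error density at zero and $\sigma^2$ is the error variance. We study this efficiency for convex regression in every fixed dimension $d\ne4$. The design is uniform on a cube, the regression function is Lipschitz, the errors are symmetric and satisfy a tail condition, and accuracy is measured in $L^2$ on interior cubes. For $d\le3$, the classical formula remains valid at the scale of the minimax rate. For $d\ge5$, a different law holds. Both at affine functions and in the worst case, the efficiency equals $(2p\,\mathbb E|\varepsilon|)^{d/2}$ up to a factor that is bounded independently of $d$. For normal errors, it lies between $(2/\pi)^{d/2}$ and $4(2/\pi)^{d/2}$. We also prove a Bahadur representation for the least absolute deviations estimator.

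**Keywords:** convex regression, absolute deviations estimator, relative efficiency, Bahadur representation

## 1. Introduction

Suppose that a convex function $f_*:[0,1]^d\to\mathbb R$ is observed through

$$Y_i=f_*(X_i)+\varepsilon_i,\qquad 1\le i\le n.$$

The least squares (LS) estimator $\tilde g_n$ minimizes $\sum_i(Y_i-g(X_i))^2$ over all convex $g$. The least absolute deviations (LAD) estimator $\hat g_n$ minimizes $\sum_i|Y_i-g(X_i)|$ over the same set.

The LS estimator goes back to Hildreth (1954), and Seijo & Sen (2011) and Lim & Glynn (2012) proved its consistency in several variables. Lim & Luo (2014) advocated $\hat g_n$ because a linear program computes it. Luo & Lim (2016) studied its consistency and pointed to its resistance to outliers. Consistency does not tell us which estimator to use. For that we need the relative efficiency: the number $e$ such that LS with $en$ observations is as accurate as LAD with $n$.

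In linear regression, $e=4p^2\sigma^2$ for any fixed number of regressors (Bassett & Koenker 1978). We prove that this formula extends to convex regression when $d\le3$. When $d\ge5$, the efficiency is instead of order

$$(2p\,\mathbb E|\varepsilon_1|)^{d/2}.$$

The following table gives examples for a uniform design. The last column applies at affine functions and to the worst-case error over Lipschitz convex functions.

| Errors | Linear regression, and convex regression with $d=3$ | Convex regression with $d\ge5$ |
|---|---|---|
| Normal | $2/\pi$ | between $(2/\pi)^{d/2}$ and $4(2/\pi)^{d/2}$ |
| Student $t_3$ | $16/\pi^2\approx1.62$ | of order $(8/\pi^2)^{d/2}$ |
| Laplace | $2$ | between $1$ and $4$ |
| $0.9N(0,1)+0.1N(0,100)$ | about $5.7$ | of order $(1.10\ldots)^{d/2}$ |

With normal errors and $d=20$, the familiar efficiency of 64% falls below 4.4%. With $t_3$ errors, the ranking of the two methods is reversed in high dimensions.

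Earlier results for several variables give rates, which cannot determine an efficiency. Blanchet et al. (2019) obtained a rate for a regularized LAD estimator. Kur et al. (2024) showed that, for $d\ge5$ and up to logarithms, several convex LS estimators have error $n^{-1/d}$ in the worst case and $n^{-2/d}$ at affine functions. Kur et al. (2023) traced the suboptimality of LS to its bias, and a recent preprint (arXiv:2612.35456) determines the order of the worst-case risk of bounded convex LS. In linear models, the classical ranking can also change when the number of regressors is proportional to $n$ (El Karoui et al. 2013). Here $d$ is fixed.

The reason for the new law is that, for $d\ge5$, both estimators gain most by fitting the noise in groups of boundedly many neighboring observations. No central limit theorem applies to such groups. We show that their total effect is a deterministic reward for curvature, and we compare the rewards for the two criteria. The argument adapts ideas from limit shapes of random convex polygons (Bárány 1999) and from the semicontinuity of curvature integrals (Ludwig 2001). The comparison uses the layer decomposition behind multiplier inequalities (Ledoux & Talagrand 1991, Han & Wellner 2019).

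Section 2 fixes notation and Section 3 states the results. Section 4 proves Theorems 1 and 3. The Appendix proves the lemmas and Theorem 2.

## 2. Definitions

Let $I=[0,1]^d$, with center $x_0$, and let $\mathcal H_c=[c,1-c]^d$. The norms of $L^2(I)$ and $L^2(\mathcal H_c)$ are $\|\cdot\|$ and $\|\cdot\|_c$. We write $|E|$ for the volume of a set, $P_n$ for the average over the sample, and $s$ for a uniform random sign. Constants $C$ do not depend on $n$. Every statement about an estimator applies to any choice of minimizer.

Put

$$\gamma=\begin{cases}4/(d+4),&d\le3,\\ 2/d,&d\ge5,\end{cases}\qquad \alpha=\min(1/2,1-\gamma),\qquad [\xi]=\int_0^\infty\mathbb P(|\xi|>t)^\alpha\,dt .$$

By Alexandrov's theorem, a convex function $g$ has a second-order expansion almost everywhere. Its Hessian $\nabla^2g$ is the absolutely continuous part of its distributional Hessian. Define

$$\Phi(g)=\int_I(\det\nabla^2g)^{1/d}.$$

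By Minkowski's determinant inequality, $\Phi$ is concave. If $g$ is $L$-Lipschitz, then $\int\det\nabla^2g\le CL^d$, since this integral is at most the volume of the gradient image. Hölder's inequality then gives

$$\int_E(\det\nabla^2g)^{1/d}\le CL|E|^{1-1/d}.\tag{1}$$

## 3. The Main Results

We use the following assumptions.

- **A1.** The dimension $d\ne4$ is fixed. The $X_i$ are iid uniform on $I$. The $\varepsilon_i$ are iid copies of $\varepsilon$, independent of the $X_i$.
- **A2.** The distribution function $F$ of $\varepsilon$ satisfies $F(0)=1/2$ and $F'(0)=p\in(0,\infty)$, and $\mathbb E|\varepsilon|<\infty$.
- **A3.** $\varepsilon$ is symmetric and $[\varepsilon]<\infty$.
- **A4.** $f_*$ is convex and may depend on $n$. After subtraction of an affine function, it is $a_n$-Lipschitz. If $d\le3$, then $a_n$ is a positive constant. If $d\ge5$, then $C^{-1}n^{-2/d}\le a_n\le C$.

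The tail condition in A3 implies $\sigma^2=\mathbb E\varepsilon^2<\infty$. It holds if $\varepsilon$ has a moment of order above $2$ when $d\ge5$, or above $1+4/d$ when $d\le3$. Set

$$\delta_n=(a_nn^{-\gamma})^{1/2}.$$

For $d\le3$, this is the minimax rate $n^{-2/(d+4)}$ (Balázs et al. 2015). For $d\ge5$, it runs from $n^{-2/d}$ at affine functions to $n^{-1/d}$ over a fixed Lipschitz class.

The first theorem is a representation in the spirit of Bahadur (1966).

**Theorem 1** *Assume A1, A2 and A4. Let $g_n^{\rm sign}$ be a convex LS fit to the responses $f_*(X_i)+\operatorname{sign}(\varepsilon_i)/(2p)$. For each $0<c<1/2$,*

$$\|\hat g_n-f_*\|_c=O_P(\delta_n),\qquad \|\hat g_n-g_n^{\rm sign}\|_c=o_P(\delta_n).$$

**Theorem 2** *Assume A1–A4 and $d\le3$. Let $m=\lfloor4p^2\sigma^2n\rfloor$. Samples of sizes $n$ and $m$ can be coupled so that $\|\hat g_n-\tilde g_m\|_c=o_P(\delta_n)$ for each $0<c<1/2$.*

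**Theorem 3** *Assume A1–A4 and $d\ge5$. There is a number $e_d$, depending only on $d$ and $F$, that satisfies*

$$1\le\frac{e_d}{(2p\,\mathbb E|\varepsilon|)^{d/2}}\le\left(\frac{\int_0^\infty\mathbb P(|\varepsilon|>t)^{1/2}dt}{\mathbb E|\varepsilon|}\right)^2\tag{2}$$

*and has the following properties, where $m=\lfloor e_dn\rfloor$.*

*(i) For each $0<c<1/2$ and any joint law of the two samples, $\|\hat g_n-\tilde g_m\|_c=o_P(\delta_n)$.*

*(ii) There is a nonrandom convex function $u\not\equiv0$ such that, if $f_*$ is affine, then*

$$n^{2/d}(\tilde g_n-f_*)\to u,\qquad n^{2/d}(\hat g_n-f_*)\to e_d^{-2/d}u$$

*in probability in every $L^2(\mathcal H_c)$.*

*(iii) Let $r_n^{\rm LAD}$ be the supremum of the median of $\|\hat g_n-f_*\|_c$ over all 1-Lipschitz convex $f_*$. Define $r_n^{\rm LS}$ likewise. For all sufficiently small $c$, both are of exact order $n^{-1/d}$, and $r_n^{\rm LAD}/r_m^{\rm LS}\to1$.*

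Part (ii) determines $e_d$ uniquely. If $\varepsilon$ has a symmetric log-concave density, then $\mathbb P(|\varepsilon|>t)^{1/2}\le\mathbb P(|\varepsilon|>t/2)$, so the right side of (2) is at most $4$.

All limits are taken with $d$ fixed, and we do not treat $d=4$. At a particular function where both errors are $o_P(\delta_n)$, the theorems do not determine their ratio.

## 4. Proofs of Theorems 1 and 3

Write $f=f_*$, $a=a_n$ and $\delta=\delta_n$. Both estimators commute with the addition of affine functions. We may therefore assume that $f$ is $a$-Lipschitz and $f(x_0)=0$. Note that $C^{-1}n^{-2/5}\le\delta\le Ca$.

**Step 1** We put the two criteria in a common form. Define

$$\begin{aligned}&\text{for LS:}&&\xi=\varepsilon,&&R(\varepsilon,t)=t^2/2,\\&\text{for LAD:}&&\xi=\operatorname{sign}(\varepsilon)/(2p),&&R(\varepsilon,t)=(t\operatorname{sign}(\varepsilon)-|\varepsilon|)_+/p.\end{aligned}$$

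Let $\nu_n(v)=P_n\xi v$. Up to an additive constant and a positive factor, each criterion equals

$$M_n(g)=P_nR(\varepsilon,g-f)-\nu_n(g-f).$$

The function $R$ is nonnegative, convex in $t$, and zero at $t=0$. Let $W(t)=\mathbb ER(\varepsilon,t)$. For LAD, $W(t)=p^{-1}\int_0^t(F(y)-1/2)\,dy$. In both cases,

$$W(t)\sim t^2/2\ \text{ as }t\to0,\qquad C^{-1}\min(t^2,|t|)\le W(t)\le Ct^2,\tag{3}$$

$$R(\varepsilon,t)/2-\xi t\ge-D,\tag{4}$$

where $D=\varepsilon^2$ for LS and $D=|\varepsilon|/(2p)$ for LAD. Of A2 and A3, the analysis of LAD will use only A2, and that of LS only A3.

**Step 2** We need one empirical process bound. Call a class of functions *$S$-regular* if its members are bounded by $CS$ and, for $0<\eta\le1$, it has a uniform $S\eta$-net of cardinality at most $\exp(C\eta^{-d/2})$. By Bronshtein (1976), the convex functions on a unit cube that are bounded by $S$ and $S$-Lipschitz form such a class.

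**Lemma 1.** *Let $V$ be $S$-regular on a set $E\subset I$. Let $\zeta_i$ be iid symmetric multipliers, independent of the design. If $d\ge5$, then*

$$\mathbb E\sup_{v\in V}|P_n\zeta v1_E|\le C[\zeta]\,S|E|^{1-\gamma}n^{-\gamma}.$$

*If $d\le3$ and $\|v1_E\|\le r$ on $V$, the same bound holds after adding $C[\zeta]\,n^{-1/2}r^{1-d/4}(S^2|E|)^{d/8}$. The bounds also hold for a Poisson design of intensity $n$ on a bounded set.*

**Step 3** The estimators can be very steep near the boundary. The next lemma removes this behavior at negligible cost. Let

$$\mathcal G_L=\{g:\ g\text{ is convex and }La\text{-Lipschitz},\ \|g-f\|\le L\delta\}.$$

**Lemma 2.** *Given $\eta>0$ and $0<c<1/2$, there is $L$ such that the following holds with probability at least $1-\eta$ for large $n$. Every convex minimizer of $M_n$ coincides on $\mathcal H_c$ with some $g'\in\mathcal G_L$ satisfying $M_n(g')\le\min M_n+\eta\delta^2$.*

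**Step 4** We show that, for fixed $L$,

$$\sup_{g\in\mathcal G_L}\left|M_n(g)-\tfrac12\|g-f\|^2+\nu_n(g-f)\right|=o_P(\delta^2).\tag{5}$$

Lemma 1 gives

$$\mathbb E\sup_{g\in\mathcal G_L}|P_n\zeta(g-f)|\le C_L[\zeta]\delta^2.\tag{6}$$

The functions $g-f$ have bounded Lipschitz constants and tend to zero in $L^2$. They are therefore bounded by some $\beta_n\to0$. On $[-\beta_n,\beta_n]$, the function $R(\varepsilon,\cdot)$ has Lipschitz constant $b=\beta_n$ for LS and $b=1\{|\varepsilon|\le\beta_n\}/p$ for LAD.

By symmetrization and contraction (Ledoux & Talagrand 1991, Theorem 4.12),

$$\mathbb E\sup_{\mathcal G_L}\left|P_nR(\varepsilon,g-f)-\int W(g-f)\right|\le4\,\mathbb E\sup_{\mathcal G_L}|P_n\,sb\,(g-f)|.$$

In both cases $[sb]\to0$. Thus (3) and (6) imply (5).

**Step 5** If $J(g)$ is the sum of $\frac12\|g-f\|^2$ and a convex functional on a convex set, then evaluation at the midpoint gives

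$$\tfrac14\|g_1-g_2\|^2\le J(g_1)+J(g_2)-2\inf J.\tag{7}$$

The estimators $\hat g_n$ and $g_n^{\rm sign}$ have the same multipliers $\xi_i$, and hence the same approximation (5). Their modifications from Lemma 2 minimize this approximation over $\mathcal G_L$ to within $(\eta+o_P(1))\delta^2$. Apply (7) and let $\eta\to0$. This proves the second assertion of Theorem 1. The first follows directly from Lemma 2.

**Step 6** From now on $d\ge5$ and $\lambda=n^{-2/d}$, so $n^{-1/2}=o(\lambda)$. We define a constant that measures how well convex functions can fit noise.

Take a Poisson process of intensity $N$ on $\mathbb R^d$ with iid marks $\xi_i$, and put $\pi_N(w)=N^{-1}\sum_i\xi_iw(X_i)$. For a bounded open set $P$ and a strictly convex quadratic $q$, let

$$Z_N(P,q)=\sup\{\pi_N(w):\ w\text{ has compact support in }P,\ q+w\text{ is convex}\}.$$

Let $U=(-\frac12,\frac12)^d$ and $q_0(x)=|x|^2/2$, and define

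$$k(N)=N^{2/d}\,\mathbb EZ_N(U,q_0).$$

The functions $q_0+w$ are uniformly bounded and Lipschitz on $U$, so $k$ is bounded by Lemma 1. Small bumps of either sign show that $k>0$.

If $q$ has Hessian $A$, call $P=z+tA^{-1/2}U$ *adapted* to $A$. An affine change of variables gives

$$\mathbb EZ_N(P,q)=N^{-2/d}\,|P|\,(\det A)^{1/d}\,k(N|P|).\tag{8}$$

Convexity is a local property, so perturbations with disjoint supports can be added. Packing $U$ with cubes of volume $N_0/N$ shows that $\liminf_{N\to\infty}k(N)\ge k(N_0)$ for every $N_0$. Hence

$$\kappa(\xi):=\lim_{N\to\infty}k(N)=\sup_Nk(N)\in(0,\infty).$$

The variable $Z_N$ is convex and positively homogeneous in the marks. Averaging over their absolute values gives $\kappa(\varepsilon)\ge\mathbb E|\varepsilon|\,\kappa(s)$.

For an upper bound, write $\varepsilon=s\int_0^\infty1\{|\varepsilon|>t\}\,dt$ and $\bar F(t)=\mathbb P(|\varepsilon|>t)$. The points with $|\varepsilon_i|>t$ form a Poisson process of intensity $N\bar F(t)$. Their expected contribution to $Z_N(U,q_0)$ is at most $\bar F(t)\,\kappa(s)(N\bar F(t))^{-2/d}$. Therefore

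$$\int_0^\infty\bar F\ \le\ \frac{\kappa(\varepsilon)}{\kappa(s)}\ \le\ \int_0^\infty\bar F^{1-2/d}.$$

Define

$$e_d=\bigl(2p\,\kappa(\varepsilon)/\kappa(s)\bigr)^{d/2}.$$

Hölder's inequality gives $\int\bar F^{1-2/d}\le(\int\bar F)^{1-4/d}(\int\bar F^{1/2})^{4/d}$, which proves (2).

**Step 7** The next lemma replaces the noise by the deterministic functional $\kappa\lambda\Phi$, where $\kappa=\kappa(\xi)$. Let $\mathcal L$ be the class of 1-Lipschitz convex functions that vanish at $x_0$.

**Lemma 3.** *Fix $\theta>0$ and a nonrandom sequence $g_n\in\mathcal L$. The following hold with probability tending to one.*

*(a) For every $g\in\mathcal L$, there is a 1-Lipschitz convex $\bar g$ with*

$$\|\bar g-g\|^2\le C\lambda^{6/5},\qquad \nu_n(g)\le\lambda(\kappa\Phi(\bar g)+\theta).$$

*(b) There is a 2-Lipschitz convex $h$ with*

$$\|h-g_n\|^2\le C\lambda^{6/5},\qquad \nu_n(h)\ge\lambda(\kappa\Phi(g_n)-\theta).$$

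**Step 8** We prove Theorem 3(i). Fix $\eta$ and $c$, and take any $L\ge1$ large enough for Lemma 2. On the $La$-Lipschitz convex functions, consider

$$J(g)=\tfrac12\|g-f\|^2-\kappa\lambda\Phi(g).$$

Choose a nonrandom $g^\circ$ with $J(g^\circ)\le\inf J+\eta\delta^2$. Since $J(f)\le0$, inequality (1) gives $\|g^\circ-f\|=O(\delta)$.

Apply Lemma 3(a) to the function $g'$ from Lemma 2, and Lemma 3(b) to $g^\circ$. In each case, first subtract the value at $x_0$ and divide by $La$, and afterwards undo this normalization. The resulting $\bar g$ and $h$ are within $o(\delta)$ of $g'$ and $g^\circ$. The subtracted constants and $f$ contribute only $O_P(an^{-1/2})=o_P(\delta^2)$ to $\nu_n$.

Take $\theta$ small and use (5) with a larger $L$. With probability at least $1-\eta-o(1)$,

$$J(\bar g)\le M_n(g')+\eta\delta^2\le M_n(h)+2\eta\delta^2\le J(g^\circ)+3\eta\delta^2.$$

By (7), on this event the estimator $g$ under consideration satisfies

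$$\|g-g^\circ\|_c\le5\sqrt\eta\,\delta.\tag{9}$$

For LAD with $n$ observations, the coefficient of $\Phi$ is $\kappa(s)n^{-2/d}/(2p)$. For LS with $m$ observations, it is $\kappa(\varepsilon)m^{-2/d}$. Their ratio tends to one by the definition of $e_d$. By (1), the two functionals $J$ differ uniformly by $o(\delta^2)$, so the same $g^\circ$ serves for both estimators. Letting $\eta\to0$ proves (i).

**Step 9** We prove Theorem 3(ii) with the help of the following bound.

**Lemma 4.** *For $d\ge5$ and convex $g$, we have $\Phi(g)\le C\|g\|$. The part of the integral $\Phi(g)$ outside $\mathcal H_c$ is at most $C_c\|g\|$, where $C_c\to0$ as $c\to0$.*

Consider $\frac12\|v\|^2-\Phi(v)$ over all Lipschitz convex $v$. Its infimum is finite by Lemma 4. It is negative, as a small multiple of $q_0$ shows. By (7), all minimizing sequences converge in $L^2(I)$ to a single convex function $u_*$. Lemma 4 and the negativity of the infimum imply $u_*\ne0$.

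For affine $f_*$ we may take $f=0$ and $a=\delta=\lambda$. Then

$$J(\kappa\lambda v)=\kappa^2\lambda^2\left(\tfrac12\|v\|^2-\Phi(v)\right).$$

Thus $g^\circ/\lambda$ is arbitrarily close to $\kappa u_*$ when $\eta$ is small and $L$ is large. Now (9) proves (ii), with $u=\kappa(\varepsilon)u_*$.

**Step 10** We prove Theorem 3(iii). Here $a=1$ and $\delta^2=\lambda$. Theorems 1 and 3(i) hold along every sequence of functions $f$, and hence uniformly in $f$. In particular, $r_n^{\rm LAD}=O(\delta)$.

Apply (i) to independent samples. Independent variables that differ by $o_P(\delta)$ have medians that differ by $o(\delta)$. Therefore $r_n^{\rm LAD}-r_m^{\rm LS}=o(\delta)$. It remains to bound $r_n^{\rm LAD}$ from below.

Following Kur et al. (2024), we use a piecewise affine approximation of a quadratic. Let $q(x)=|x|^2/(2d)$. Obtain $f$ by interpolating each coordinate term of $q$ linearly on a grid of mesh $b$, where $1/b$ is an integer and $b^4\sim\kappa\lambda/d$. Since $\|q-f\|\le b^2$ and $\Phi(q)=1/d$,

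$$J(q)\le-(1-o(1))\,\kappa\lambda/(2d).$$

For small $\eta$, this forces $\Phi(g^\circ)\ge1/(3d)$.

For large $n$, the norm $\|g^\circ\|$ is bounded independently of $L$. By Lemma 4, if $c$ is small, the grid cells contained in $\mathcal H_c$ contribute at least $1/(6d)$ to $\Phi(g^\circ)$. On each cell, $g^\circ-f$ is convex and has the same Hessian as $g^\circ$. Rescale Lemma 4 to each cell and sum, using the Cauchy–Schwarz inequality. This gives

$$1/(6d)\le Cb^{-2}\|g^\circ-f\|_c,$$

with $C$ independent of $\eta$ and $L$. Since $b^2$ is of order $\delta$, inequality (9) with small $\eta$ gives $r_n^{\rm LAD}\ge\delta/C$. Theorem 3 is proved. ∎

## Appendix

### A.1 Proof of Lemma 1

Take $S=1$. Let $\Psi(j)$ be the expected supremum of $|\sum_{i\le j}s_iv(X_i)|$ for $j$ points uniform on $E$.

If $d\ge5$, Dudley's entropy bound, stopped at accuracy $j^{-2/d}$, gives $\Psi(j)\le Cj^{1-\gamma}$.

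If $d\le3$, we use Lemma 3.4.2 of van der Vaart & Wellner (1996). For a bounded class with $L^2$ radius $\rho$ and bracketing entropy integral $\mathcal J$, it gives

$$\Psi(j)\le C\sqrt j\,\mathcal J\left(1+\frac{\mathcal J}{\rho^2\sqrt j}\right).$$

Here $\mathcal J\le C\rho^{1-d/4}$. We may assume $r\le C|E|^{1/2}$. Taking $\rho=\max(r|E|^{-1/2},j^{-\gamma/2})$ yields

$$\Psi(j)\le C\sqrt j\,(r|E|^{-1/2})^{1-d/4}+Cj^{1-\gamma}.$$

Write $\zeta_i=s_i\int_0^\infty1\{|\zeta_i|>t\}\,dt$. The required expectation is at most $n^{-1}\int_0^\infty\mathbb E\Psi(N_t)\,dt$, where $N_t$ counts the points in $E$ with $|\zeta_i|>t$. For either design, $\mathbb EN_t=n|E|\,\mathbb P(|\zeta|>t)$. Both bounds on $\Psi$ are concave in $j$, so Jensen's inequality finishes the proof. ∎

### A.2 Proofs of Lemmas 2 and 4

*Boxes.* Divide $(0,1)$ into the intervals $[2^{-j-1},2^{-j}]$, $j\ge1$, and their reflections about $1/2$. Their products are boxes $Q$ satisfying $\sum_Q|Q|^{1/10}<\infty$. Let $Q^*\subset Q^{**}\subset I$ be the concentric dilates of $Q$ by the factors $3/2$ and $2$. Divide $Q^{**}$ into a sufficiently fine grid with a fixed number of sub-boxes.

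We claim that a convex $g$ with $\max_{Q^*}|g|=S$ has constant sign and satisfies

$$|g|\ge S/4\quad\text{on some sub-box.}\tag{10}$$

Indeed, if $g(x)\ge S/4$ at some $x\in Q^*$, then $g\ge S/4$ on a half-space through $x$. Otherwise $g(x)=-S$ at some $x\in Q^*$, and $g\le-3S/8$ on $(x+Q^*)/2$. Either set contains a sub-box.

After $Q$ is rescaled to a unit cube, such a function $g$ is $CS$-Lipschitz on it. By (1), the contribution of $Q$ to $\Phi(g)$ is at most $CS|Q|^{1-2/d}$. By (10), $S\le C|Q|^{-1/2}\|g\|$. Since $1/2-2/d\ge1/10$ for $d\ge5$, summation proves Lemma 4.

*An envelope.* We turn to Lemma 2. Let $\Omega$ be the union of the boxes with $|Q|\ge\delta^2(\log n)^{-2d}$. There are $O((\log n)^d)$ such boxes, and $|I\setminus\Omega|=o(\delta^2)$. Fix $K\ge1$ and put

$$\mathcal E(g)=P_nR(\varepsilon,g-f)+\int_\Omega W(g-f),$$

$$t_Q=K\delta|Q|^{-1/2},\qquad S_Q=a+C_1(t_Q+t_Q^2).$$

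For a sub-box $Q'$ belonging to $Q\subset\Omega$, the variable $P_nR(\varepsilon,\pm S_Q)1_{Q'}$ has mean $|Q'|W(\pm S_Q)$. By (3), this mean exceeds $2K^2\delta^2$ if $C_1$ is large. The ratio of the variance to the squared mean is at most

$$\frac{C}{n|Q|\min(S_Q,1)}\le\frac{C(\log n)^{2d}}{n\delta^2}.$$

By Chebyshev's inequality, all these variables exceed $K^2\delta^2$ with probability tending to one. On this event, (10) and the monotonicity of $R$ on each half-line show that

$$\mathcal E(g)\le K^2\delta^2\quad\Longrightarrow\quad\max_{Q^*}|g|\le CS_Q\ \text{ for all }Q\subset\Omega.\tag{11}$$

*Fluctuations.* Let $\mathcal V$ consist of the convex $g$ that satisfy $\int_\Omega W(g-f)\le2K^2\delta^2$ and the conclusion of (11) with a sufficiently large constant. Put

$$T_Q=\sup_{g\in\mathcal V}\left\{|\nu_n((g-f)1_Q)|+\left|P_nR(\varepsilon,g-f)1_Q-\int_QW(g-f)\right|\right\}.$$

On $Q$, the class of functions $g-f$ is $S_Q$-regular. Its $L^2$ radius is at most $CK\delta(1+S_Q)^{1/2}$, and $R$ has Lipschitz constant at most $C(1+S_Q)$ on its range. We also have

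$$S_Q\le C(1+t_Q)^2,\qquad S_Q\le CKa|Q|^{-1/2}(1+t_Q).$$

Apply symmetrization, contraction and Lemma 1. For the factor $S$ in that lemma, use the first bound when $d\le3$ and the second when $d\ge5$. We obtain

$$\mathbb ET_Q\le CK\delta^2|Q|^{1/10}(1+t_Q)^C.$$

Boxes with $t_Q>1$ have volume below $K^2\delta^2$ and satisfy $t_Q\le K(\log n)^d$. Their total contribution is $o(\delta^2)$. Consequently,

$$\mathbb E\sum_{Q\subset\Omega}T_Q\le(CK+o(1))\delta^2,\qquad \mathbb E\sum_{Q\subset\Omega,\ Q\not\subset\mathcal H_c}T_Q\le(KC_c+o(1))\delta^2,\tag{12}$$

where $C_c\to0$ as $c\to0$.

Using (4) outside $\Omega$, we find that, uniformly over $\mathcal E(g)\le K^2\delta^2$,

$$M_n(g)\ge\mathcal E(g)/2-\sum_QT_Q-o_P(\delta^2).$$

Thus, with probability at least $1-C/K-o(1)$, we have $M_n(g)>0$ whenever $\mathcal E(g)=K^2\delta^2$. By convexity, $M_n\le0$ on the segment from $f$ to any minimizer $g$. Hence every minimizer satisfies $\mathcal E(g)<K^2\delta^2$.

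*Removing steep slopes.* Let $g$ be such a minimizer. Let $g'$ be the supremum of its affine minorants with gradient norm at most $La$. We may assume $c\le1/4$.

By (11), if $L$ is large in terms of $c$ and $K$, then $g'=g$ on $\mathcal H_c$. Moreover, $g'$ lies between $g$ and a supporting plane of $g$ at $x_0$. It therefore satisfies the envelope condition in $\mathcal V$, and $g'\ge-C_Ka$ throughout $I$.

Put $w=(f-g')_+$. We claim that

$$\int_{\{g'<g\}}w^2\le\frac{C_K}{L}\int(f-g)_+^2\le\frac{C_K'\delta^2}{L}.\tag{13}$$

Parametrize each ray from $x_0$ to the boundary by $t\in[0,1]$. Suppose that $g'(x)<g(x)$ at an interior point $x$. The affine minorant attaining $g'(x)$ has gradient norm $La$, since otherwise mixing it with a supporting plane of $g$ at $x$ would improve it. This minorant is at most $C_Ka$ on $\mathcal H_{1/4}$, so its value at $x_0$ is at most $C_Ka-La/4$. For large $L$, its slope in $t$ along the ray through $x$ is therefore at least $La/5$.

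On a given ray, let $t_0\ge1/2$ be the infimum of the parameters of such points. Beyond $t_0$, the function $w$ decreases at rate at least $La/6$ until it vanishes. Hence

$$\int_{t_0}^1w^2\,dt\le\frac{2w(t_0)^3}{La}.$$

Before $t_0$, we have $g'=g$, and comparison with the chord gives $w(t)\ge w(t_0)-C_Ka(t_0-t)$. Since $w(t_0)\le C_Ka$,

$$\int_{1/4}^{t_0}w^2\,dt\ge\frac{w(t_0)^3}{C_K'a}.$$

Integration over rays proves the first inequality in (13). The second follows from (3), the lower bound on $g$, and $|I\setminus\Omega|=o(\delta^2)$.

Since $g'\le g$, we have

$$W(g'-f)\le W(g-f)+Cw^2\,1\{g'<g\}.$$

By (13), $g'\in\mathcal V$ for large $L$. As $g'$ is bounded, (3) also gives $\|g'-f\|=O(\delta)$. Using (4) and the boundedness of $g'$ outside $\Omega$, we conclude that

$$M_n(g')-M_n(g)\le\frac{C_K\delta^2}{L}+2\sum_{Q\subset\Omega,\ Q\not\subset\mathcal H_c}T_Q+o_P(\delta^2).$$

Choose $K$ large, then decrease $c$ using (12), and then choose $L$ large. Finally, enlarge the index of $\mathcal G_L$ so that it contains $g'$. ∎

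### A.3 Proof of Lemma 3

Extend the members of $\mathcal L$ to 1-Lipschitz convex functions on $\mathbb R^d$. Replacing $n$ by a Poisson number of observations changes $\nu_n$ by $O(n^{-1/2})$ in mean, uniformly over bounded functions on $I$. We may therefore pass between $\nu_n$ and $\pi_n$.

Let $B$ be the unit ball, and let $\varphi$ be a smooth even probability density supported in $B$. Put $r=\lambda^{2/5}$ and $\varphi_r=r^{-d}\varphi(\cdot/r)$.

For $g\in\mathcal L$, let $g_z(y)=r^{-2}(g-\ell_z)(z+ry)$, where $\ell_z$ supports $g$ at $z$. Set $\omega_z=\max_{3B}g_z$. By convexity, $r^2\omega_z$ is at most the sum of the coordinate second differences of $g$ at $z$ with step $3\sqrt d\,r$. Each of these has integral $O(r^2)$ over $I$, by telescoping and the Lipschitz bound. Also, $|g*\varphi_r-g|(z)\le\min(r,r^2\omega_z)$. Thus

$$\int_I\omega_z\,dz\le C,\qquad\|g*\varphi_r-g\|^2\le Cr^3=C\lambda^{6/5}.\tag{14}$$

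*Upper bound near a quadratic.* For each small $\theta>0$, there is $\eta_1>0$ such that

$$\limsup_{N\to\infty}N^{2/d}\,\mathbb E\sup_h\pi_N((h-q_0)1_U)\le\kappa+C\sqrt\theta,\tag{15}$$

where $h$ ranges over convex functions with $|h-q_0|\le2\eta_1$ on $2U$.

To prove this, take a concentric cube $U'\subset U$ of volume $1-\theta$. Choose $b>0$ and a smooth $\chi$ such that $\chi=b$ on $U'$, $\chi=-b$ near $\partial U$, and $q_0+\chi$ is convex. Let $2\eta_1<\theta b$, and on $U$ define

$$w=\max\{(1-\theta)h+\theta(q_0+\chi),\,q_0\}-q_0.$$

This function is admissible for $Z_N(U,q_0)$, and it equals $(1-\theta)(h-q_0)+\theta b$ on $U'$. By Lemma 1, the contributions of $w$ and $h-q_0$ on $U\setminus U'$ have expected suprema at most $C\sqrt\theta\,N^{-2/d}$. The constant $\theta b$ contributes $O(N^{-1/2})$. This proves (15).

*Upper bound near a convex function.* Put $\Delta(G)=(\det\nabla^2(G*\varphi)(0))^{1/d}$. We show that, for each $\theta>0$, there is $0<\eta\le1$ such that

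$$N^{2/d}\,\mathbb E\sup_h\pi_N(\varphi(h-G))\le\kappa\Delta(G)+\theta\tag{16}$$

for all large $N$, uniformly over convex $G$ with $|G|\le1$ on $3B$. Here $h$ ranges over convex functions with $|h-G|\le\eta$ on $2B$.

These functions $G$ form a precompact set for uniform convergence on $2B$. The functional $\Delta$ is continuous, and $\mathbb E\pi_N(\varphi G)=0$. It therefore suffices to treat a fixed $G$. Adding a small multiple of $q_0$ to both $G$ and $h$, we may assume that $\nabla^2G$ is positive definite.

Apply Vitali's covering theorem at the points where $G$ has a second-order expansion and which are Lebesgue points of $(\det\nabla^2G)^{1/d}$. We obtain finitely many disjoint parallelepipeds

$$P_j=z_j+t_jA_j^{-1/2}U\subset B,\qquad A_j=\nabla^2G(z_j),$$

with the following properties.

- They cover all of $B$ except for volume $\theta$, and $|\varphi-\varphi(z_j)|\le\theta$ on $P_j$.
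- On the double of $P_j$, which lies in $2B$, the function $G$ is within $\eta_1t_j^2$ of its quadratic expansion at $z_j$.
- $\sum_j\varphi(z_j)|P_j|(\det A_j)^{1/d}\le\int\varphi\,(\det\nabla^2G)^{1/d}+\theta$.

The last integral is at most $\Delta(G)$, by concavity and monotonicity of $\det^{1/d}$.

Take $\eta\le\eta_1\min_jt_j^2$. Apply (15) on each $P_j$, with the scaling in (8). The remaining weight $\varphi-\sum_j\varphi(z_j)1_{P_j}$ contributes at most $C\sqrt\theta\,N^{-2/d}$, by contraction and Lemma 1. Renaming $\theta$ gives (16).

*Proof of (a).* Since $[\xi1\{|\xi|>T\}]\to0$ as $T\to\infty$, Lemma 1 allows us to truncate the marks. Truncation does not increase $\kappa$, by symmetry and Jensen's inequality. We may thus assume that $\xi$ is bounded.

Let $\mathcal N\subset\mathcal L$ be a uniform $\eta r^2$-net on $[-1,2]^d$, with $\log\#\mathcal N\le C_\eta r^{-d}$. For $G\in\mathcal N$, let $V_G$ be the supremum of $\nu_n(g-G)$ over the $g\in\mathcal L$ within $\eta r^2$ of $G$.

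The function $\int_I\varphi_r(\cdot-z)\,dz$ differs from $1_I$ only on a set of volume $O(r)$. By Lemma 1, this difference contributes $o(\lambda)$ to $\mathbb EV_G$. For each $z$, apply (16) to $G_z/\max(1,\omega_z)$ with $N=nr^d\to\infty$. Since $r^2N^{-2/d}=\lambda$, integration over $z$ and (14) give

$$\mathbb EV_G\le\lambda\bigl(\kappa\Phi(G*\varphi_r)+C\theta+o(1)\bigr),$$

uniformly in $G$.

Changing one observation changes $V_G$ by at most $Cr^2/n$. The bounded differences inequality and a union bound give

$$\max_{G\in\mathcal N}(V_G-\mathbb EV_G)\le O_P(n^{-1/2}r^{2-d/2}).$$

Chaining over the finite set $\mathcal N$ gives the same bound for $\max_G|\nu_n(G)|$. Finally,

$$n^{-1/2}r^{2-d/2}=\lambda\,(rn^{1/d})^{2-d/2}=o(\lambda).$$

Part (a) follows with $\bar g=G*\varphi_r$, where $G$ is the net point closest to $g$.

*Proof of (b).* Put $G=g_n*\varphi_r$, and let $\omega_z$ refer to $g_n$. Concavity of $\det^{1/d}$, together with (1) on the boundary layer, gives $\Phi(G)\ge\Phi(g_n)-o(1)$.

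Divide $I$ into cells of side $\rho$, where $n^{-1/d}\ll\rho\ll r$. Call a cell *good* if it contains a point $z$ with $\omega_z\le K$ and $\det\nabla^2G(z)\ge1/K$. By (1) and (14), the other cells contribute at most $K^{-1/d}+CK^{-1+1/d}$ to $\Phi(G)$. Choose $K$ so that this is below $\theta$.

On a good cell, the second derivatives of $G$ are $O(K)$ and the third derivatives are $O(K/r)$. The eigenvalues of $A=\nabla^2G(z)$ are therefore bounded away from zero and infinity, and $\nabla^2G=A+o(1)$ throughout the cell.

Fix $N_0$ with $k(N_0)\ge\kappa-\theta$. Pack all but a vanishing fraction of each good cell with parallelepipeds $P_j$ of volume $N_0/n$, adapted to its matrix $A$. On each $P_j$, choose an admissible $w_j$ that attains at least $(1-\theta)Z_n(P_j,q)$, where $q$ has Hessian $A$. Set

$$h=G+(1-\theta)\sum_jw_j.$$

On each good cell, $G-(1-\theta)q$ is convex for large $n$. Hence $h$ is convex. Admissibility implies that $w_j$ is $O(\lambda)$ and has Lipschitz constant $O(\lambda^{1/2})$. So $h$ is 2-Lipschitz, and (14) gives the required distance from $g_n$.

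The variables $Z_n(P_j,q)/(\lambda|P_j|(\det A)^{1/d})$ are iid with a fixed law of mean $k(N_0)$. The weak law of large numbers gives

$$\nu_n(h-G)\ge\lambda(\kappa\Phi(G)-C\theta)$$

with probability tending to one. Since $\nu_n(G)=O_P(n^{-1/2})$, part (b) follows. ∎

### A.4 Proof of Theorem 2

Let $\nu_n$ be the process for LAD, and let $\nu_m'$ be the process for LS in the second sample. By Lemma 2, (5) and (7), it suffices to find a coupling such that, for every $L$,

$$\sup_{g\in\mathcal G_L}|(\nu_n-\nu_m')(g-f)|=o_P(\delta^2).\tag{17}$$

Truncate the LS multipliers at a level $T$ and rescale them to have variance $\sigma^2$. By (6), the expected uniform change in $\nu_m'$ is at most $C_Lb_T\delta^2$, where $b_T\to0$ as $T\to\infty$. It is thus enough to prove (17) for each fixed $T$ and then let $T$ grow slowly with $n$.

Divide $I$ into $k=\lceil\delta^{-1}\log n\rceil^d$ equal cells. Because $d\le3$, we have $k\le Cn^{6/7}(\log n)^3$. For $v=g-f$, let $\bar v$ be the step function that agrees with $v$ at the cell centers. The functions $v-\bar v$ are $O(\delta/\log n)$ uniformly and form a $C_L$-regular class. By Dudley's bound, their contribution to either process is

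$$O_P\left(n^{-1/2}(\delta/\log n)^{1-d/4}\right)=o_P(\delta^2).$$

Condition on both designs. For some $\tau>0$, with probability tending to one, all cell counts are within a factor $1+O(n^{-\tau})$ of their means. By Komlós et al. (1976), a sum of $O(n)$ bounded centered iid variables can be coupled with a normal variable of the same variance, with error $O(\log n)$ outside an event of probability $n^{-2}$.

Independently in each cell, couple the two sums of multipliers to multiples of the same standard normal variable. The choice of $m$ gives

$$\frac1{4p^2n}=\frac{\sigma^2}{m}\bigl(1+O(1/n)\bigr).$$

Hence, after decreasing $\tau$, the differences $D_j$ between the masses that $\nu_n$ and $\nu_m'$ give to the cells satisfy

$$\max_j|D_j|\le n^{-\tau}(nk)^{-1/2}$$

with probability tending to one.

Now multiply the errors of both samples in each cell by a common independent random sign. By symmetry, this preserves the law of each sample. Given the $|D_j|$, the process $(\nu_n-\nu_m')(\bar v)$ is sub-Gaussian with respect to $n^{-\tau-1/2}\|\cdot\|$. Since $\|\bar v\|\le C_L\delta$, Dudley's bound shows that its supremum is

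$$O_P\left(n^{-\tau-1/2}\delta^{1-d/4}\right)=o_P(\delta^2).$$

This proves (17) and Theorem 2. ∎
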